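# Jointly-Private Computation with Side Information: The Capacity over the Best Field, within a Constant Factor for All Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server holds $K$ independent messages. A user knows $M$ of them, or one linear combination of $M$ of them, and wants a linear combination of $D$ others while keeping that set of $D$ messages private. Heidarzadeh and Sprintson gave an interference alignment protocol for this problem, left its optimality open, and conjectured that the two types of side information have the same capacity.

We determine both capacities within an absolute constant factor for all $K,M,D$, when the prime field may be chosen to suit the parameters. Both have order $1/(1+\Gamma)$, where
$$\Gamma=(K-M-D)\,\frac{\ln(1-D/K)}{\ln\varepsilon},\qquad \varepsilon=1-\frac{M+D}{K}.$$
The converse holds over every field and for non-linear protocols. In the worst case, interference alignment loses a factor of order $\log K$.

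Both capacities are asymptotic to $1/\Gamma$ in two regimes. The first is $\varepsilon\to1$, with $D\mid M$ or $M/D\to\infty$. The second is $\varepsilon\to0$ with $\varepsilon\ge D^{-1/5}$, where the field order may be a prime power. If $D\le K/2002$ and $\varepsilon\ge D^{-1/6}$, the constant-factor characterization holds over every field with more than $D$ elements.

## I. Introduction

This work studies single-server *Jointly-Private Computation (JPC)*. A user downloads information from a database in order to compute a linear combination of $D$ of its $K$ messages, and the server must learn nothing about which $D$-subset is involved. The user is helped by side information on $M$ other messages, whose identities the server does not know. The side information is either *uncoded* (JPC-SI) or a single linear combination (JPC-CSI).

Private computation was introduced by Sun and Jafar [3]. Heidarzadeh and Sprintson introduced JPC-SI in [2]. Their *Partition-and-Code with Interference Alignment (PC-IA)* protocol downloads
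$$\left\lceil\frac{K-M-D}{\lfloor M/D\rfloor+1}\right\rceil+1 \tag{1}$$
coded messages. In [1] they achieved the same cost for JPC-CSI when the fraction in (1) is an integer. They asked for JPC-CSI constructions for arbitrary parameters, asked whether (1) is optimal [1, Remark 5], and conjectured that the two capacities are equal [1, Remark 6].

The cost (1) is optimal for $D=1$ [4], [5] and for $M=0$ [1], [6]. To our knowledge, the only published converse for general parameters is the download bound $\lceil K/(M+D)\rceil$, which is inherited from individual privacy [1]. When $M$, $D$ and $K-M-D$ are all proportional to $K$, that bound is constant, whereas (1) is linear in $K$.

The problem is also related to $\varepsilon$-nets. The logarithm in our formula is the one in the theorem of Haussler and Welzl [7], which is necessary for general set systems [8]. For lines in the real plane, superlinear lower bounds began with Alon [9] and were improved in later work, including [10]. Hoshen and Samotij [11] recently obtained the optimal order. Our proofs do not use these results.

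### A. Main Contributions

We prove a converse for all $K,M,D$ and all protocols. We match it within an absolute constant factor by a scalar-linear JPC-CSI protocol over a suitable prime field. This determines the order of both capacities in every parameter regime and confirms the conjecture of [1] up to a constant factor.

It follows that (1) can exceed the optimal cost by a factor of order $\log K$, and never by more. A loss of this order occurs over every sufficiently large field.

We also find the exact leading term of both capacities when $M+D$ is a vanishing fraction of $K$ and when it is almost all of $K$, under the conditions of Theorem 3.

## II. Problem Formulation

Random variables are written in bold, and $[K]\triangleq\{1,\dots,K\}$. Let $D\ge1$, $M\ge0$ and $K\ge M+D$. Constants implicit in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

We use the model of [1], except that the field order $q$ may be a prime power. Only Theorem 3(ii) and Example 2 need a non-prime $q$.

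The messages $\mathbf X_1,\dots,\mathbf X_K$ are independent and uniform over $\mathbb F_{q^\ell}$, each with entropy $L=\ell\log_2q$. The pair $(\mathbf W,\mathbf S)$ is uniform over disjoint subsets of $[K]$ of sizes $D$ and $M$. The coefficients $V=(v_i)_{i\in W}$ and $U=(u_i)_{i\in S}$ are drawn independently and uniformly from $\mathbb F_q^\times$.

The user's demand is $Z=\sum_{i\in W}v_iX_i$. The side information is $X_S$ in JPC-SI, and $Y=\sum_{i\in S}u_iX_i$ in JPC-CSI.

The query $\mathbf Q$ is a randomized function of $(\mathbf W,\mathbf V,\mathbf S,\mathbf U)$, and these variables together are independent of the messages. The answer $\mathbf A$ is a function of the query and the messages. A protocol must meet two conditions.

- *Joint privacy:* $\mathbf W$ is independent of $\mathbf Q$.
- *Recoverability:* $\mathbf Z$ is a function of $\mathbf A,\mathbf Q,\mathbf W,\mathbf V,\mathbf S,\mathbf U$ and the side information.

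The rate of a protocol is $L/H(\mathbf A)$. Let $C^{(q)}_{\rm SI}$ and $C^{(q)}_{\rm CSI}$ be the suprema of the rates over all protocols and all $\ell$. Let $C_{\rm SI}$ and $C_{\rm CSI}$ be their suprema over $q$. Clearly $C^{(q)}_{\rm CSI}\le C^{(q)}_{\rm SI}$.

## III. Main Results

Put $T\triangleq M+D$, $z\triangleq K-T$ and $\varepsilon\triangleq z/K$. Define
$$\psi(w)\triangleq\frac{\ln(1-D/w)}{\ln(1-T/w)},\qquad \Lambda\triangleq\sum_{w=T+1}^{K}\psi(w),\qquad \Gamma\triangleq z\,\psi(K)=z\,\frac{\ln\frac{K}{K-D}}{\ln\frac Kz},$$
with $\Lambda=\Gamma=0$ when $z=0$.

### A. All Parameters

**Theorem 1.** *For all $K,M,D$ and $q$,*
$$1/C^{(q)}_{\rm SI}\ \ge\ 1+\lceil\Lambda\rceil\ \ge\ 1+\Gamma/2 .$$

**Theorem 2.** *There is an absolute constant $c$ such that, for all $K,M,D$, some prime $q$ satisfies $1/C^{(q)}_{\rm CSI}\le c\,(1+\Gamma)$. Consequently,*
$$\frac1{c\,(1+\Gamma)}\ \le\ C_{\rm CSI}\ \le\ C_{\rm SI}\ \le\ \frac1{1+\Gamma/2}.$$

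The converse builds a long decoding chain by a greedy argument (Section IV-A). The main ingredient of the achievability proof is a random linear code, which must be shown to serve every demand and not only a typical one (Section IV-B).

**Remark 1.** The cost (1) is $\Theta(1+zD/T)$. By Lemma 1 below, it is within a constant factor of optimal when $\varepsilon$ is bounded away from zero, and it is always within a factor $O(\log K)$.

For $M\ge D$ and $0<\varepsilon\le1/2$, the cost (1) is $\Theta(1+\varepsilon D)$, while the optimal cost is $\Theta(1+\varepsilon D/\ln(1/\varepsilon))$. For instance, let $M=D$ and $K=2D+\lceil\ln D\rceil$. PC-IA downloads about $\frac12\ln K$ coded messages, but a bounded number suffices.

### B. Exact Asymptotics and Large Fields

**Theorem 3.** *Consider a sequence of parameters $(K,M,D)$.*

*(i) Suppose $T/K\to0$, and either $D\mid M$ throughout or $M/D\to\infty$. Then $\Gamma C^{(q)}_{\rm SI}\to1$ and $\Gamma C^{(q)}_{\rm CSI}\to1$, uniformly in $q$.*

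*(ii) Suppose $\varepsilon\to0$ and $\varepsilon\ge D^{-1/5}$. Then $\Gamma C_{\rm SI}\to1$ and $\Gamma C_{\rm CSI}\to1$.*

**Theorem 4.** *If $D\le K/2002$ and $\varepsilon\ge D^{-1/6}$, then $C^{(q)}_{\rm SI}$ and $C^{(q)}_{\rm CSI}$ are $\Theta(1/(1+\Gamma))$ for every $q>D$.*

**Remark 2.** Take $K=2002D$ and $z=\lceil KD^{-1/6}\rceil$ in Theorem 4, with $D$ large. Then (1) loses a factor $\Theta(\log K)$ over every field with more than $D$ elements. The gain therefore does not depend on a special choice of characteristic.

**Remark 3.** We do not settle whether $C_{\rm SI}=C_{\rm CSI}$ holds exactly. We also do not find the leading constant when $\varepsilon$ stays away from both $0$ and $1$. The constants in Theorems 2 and 4 are large and have not been optimized.

## IV. Proofs of Theorems 1 and 2

We begin with some estimates.

**Lemma 1.** *Let $z\ge1$. Then:*

*(a) $\frac DT\left(1-\frac Tw\right)\le\psi(w)\le\frac DT$ for $w>T$;*

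*(b) $\Gamma\ge\varepsilon^2KD/T$ and $\Gamma\ge\varepsilon D/\ln(1/\varepsilon)$;*

*(c) $\Lambda\ge\Gamma/2$ and $\Lambda\ge\Gamma\,\ln(1/\varepsilon)/\ln(e/\varepsilon)$.*

*Proof:* The lower bound in (a) follows from $x\le-\ln(1-x)\le x/(1-x)$. The upper bound follows from the convexity of $-\ln(1-x)$. Part (b) follows from (a) at $w=K$ and from $\ln\frac K{K-D}\ge D/K$.

For (c), observe that for $1\le j\le z$,
$$\psi(T+j)\ge\frac{\ln\frac K{K-D}}{\ln(1+T/j)}.$$
Bernoulli's inequality gives $\ln(1+T/j)\le\frac zj\ln\frac Kz$. Hence $\psi(T+j)\ge\frac jz\psi(K)$, and summing gives $\Lambda\ge\Gamma/2$. Also,
$$\sum_{j=1}^z\ln(1+T/j)=\ln\binom Kz\le z\ln(e/\varepsilon).$$
The second bound now follows from the inequality between the arithmetic and harmonic means. ∎

### A. Converse

The next lemma is a form of the necessary condition in [1, Lemma 2].

**Lemma 2.** *Fix a JPC-SI protocol and a query $Q$ of positive probability. Every $D$-set $W$ lies in a $T$-set $E(W)$ with the following property. For each $i\in W$, the message $X_i$ is a function of the answer to $Q$ and of $X_{E(W)\setminus\{i\}}$.*

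*Proof:* By joint privacy, $(W,V,S,U,Q)$ has positive probability for some $V,S,U$. Conditioned on this event, the messages are still uniform. By recoverability, $\sum_{i\in W}v_iX_i$ is a function of the answer and $X_S$. Since every $v_i$ is nonzero, we may take $E(W)=W\cup S$. ∎

We now construct a decoding chain, as in the acyclic bound for index coding [12] that was used for $D=1$ in [4]. The chain is chosen by a reversed form of greedy covering [13]: each step eliminates few of the remaining demands.

*Proof of Theorem 1:* Fix $Q$, and let $\mathcal W_0$ be the family of all $D$-subsets of $[K]$. While $\mathcal W_{i-1}$ is nonempty, choose a point $x_i$ in the union of its members that lies in $E(W)$ for the fewest $W\in\mathcal W_{i-1}$. Then set
$$\mathcal W_i\triangleq\{W\in\mathcal W_{i-1}:x_i\notin E(W)\}.$$
Each step removes at least one set. Let $n$ be the first index with $\mathcal W_n=\emptyset$.

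For each $i\le n$, pick $W_i\in\mathcal W_{i-1}$ containing $x_i$. The set $E(W_i)$ avoids $x_1,\dots,x_{i-1}$, so the $x_i$ are distinct. Suppose we are given the answer and all messages outside $\{x_1,\dots,x_n\}$. Lemma 2 then lets us decode $X_{x_n},X_{x_{n-1}},\dots,X_{x_1}$ in this order. Therefore $H(\mathbf A\mid\mathbf Q=Q)\ge nL$.

It remains to show that $n\ge\lceil\Lambda\rceil+1$. Let $N_i\triangleq|\mathcal W_i|$ and $h_w\triangleq-\ln(1-T/w)$. Suppose that
$$\binom{w-1}D<N_{i-1}\le\binom wD\qquad\text{for some }w>T.$$
Then the union of the members of $\mathcal W_{i-1}$ has at least $w$ points. Each $E(W)$ has $T$ points, so averaging gives
$$N_i\ge(1-T/w)N_{i-1}=e^{-h_w}N_{i-1}>0. \tag{2}$$

Define a continuous function $\phi$ as follows. It vanishes for $x\le\binom TD$. For $T<w\le K$, it is linear in $\ln x$ with slope $1/h_w$ on the interval $\binom{w-1}D\le x\le\binom wD$. Since $\binom wD/\binom{w-1}D=\frac w{w-D}$, we have $\phi(N_0)=\Lambda$.

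The slopes increase with $w$. So whenever $\phi(N_{i-1})>0$, inequality (2) gives $N_i>0$ and $\phi(N_i)\ge\phi(N_{i-1})-1$. By induction, $N_i>0$ for all $i\le\lceil\Lambda\rceil$, and thus $n\ge\lceil\Lambda\rceil+1$.

Averaging over $Q$ gives $H(\mathbf A)\ge H(\mathbf A\mid\mathbf Q)\ge(1+\lceil\Lambda\rceil)L$. Lemma 1(c) gives the second inequality of the theorem. ∎

### B. Achievability

An *$(N,t,D)$-code* is a linear code of length $N$ in which every set of at most $D$ coordinates lies in the support of a codeword with exactly $t$ zeros. The relevance of such codes was pointed out in [1, Section III]. For completeness, we give the protocol that a $(K,z,D)$-code defines.

For each $D$-set $W'$, fix a codeword $c^{W'}$ of weight $T$ whose support contains $W'$.

*Step 1:* The user draws a uniform $D$-set $W'$, independently of everything else, and lets $c=c^{W'}$. The user then draws a uniform permutation $\pi$ of $[K]$ subject to $\pi(W')=W$ and $\pi(\operatorname{supp}c\setminus W')=S$. Set $\lambda_j=v_{\pi(j)}/c_j$ for $j\in W'$, and $\lambda_j=u_{\pi(j)}/c_j$ for $j\in\operatorname{supp}c\setminus W'$. The other $\lambda_j$ are drawn independently and uniformly from $\mathbb F_q^\times$. The query is $(\pi,\lambda)$.

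*Step 2:* For each vector $a$ in a fixed basis of the code, the server returns $\sum_ja_j\lambda_jX_{\pi(j)}$.

*Step 3:* The user combines these values to obtain $\sum_jc_j\lambda_jX_{\pi(j)}=Z+Y$, and subtracts $Y$.

**Lemma 3.** *A $(K,z,D)$-code of dimension $n$ over $\mathbb F_q$ gives $1/C^{(q)}_{\rm CSI}\le n$.*

*Proof:* Recoverability and the bound $H(\mathbf A)\le nL$ are immediate. Given $W'$, the permutation $\pi$ is uniform, because $(\mathbf W,\mathbf S)$ is uniform. Given $W'$ and $\pi$, the vector $\lambda$ is uniform over $(\mathbb F_q^\times)^K$, because $\mathbf V$ and $\mathbf U$ are uniform. Hence $W'$ is independent of the query, and $W=\pi(W')$ is uniform given the query. ∎

We use three elementary constructions. The first is the Reed–Solomon code. If $q\ge N\ge t+D$, the polynomials of degree at most $t$ give an $(N,t,D)$-code of dimension $t+1$. The second is a partition code in the spirit of [4], and the third is replication.

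**Lemma 4.** *Let $s=\lfloor T/D\rfloor$. Over every field there is a $(K,z,D)$-code of dimension at most $K/s+D+1$. For $z\ge1$, this is at most $3\Gamma/\varepsilon^2+1$.*

*Proof:* Write $T=sa+r$ and $K-r=sN+\rho$ with $0\le r,\rho<s$. Then $N\ge a\ge D$. Partition $[K]$ into a block $B_0$ of size $r$, blocks $B_1,\dots,B_N$ of size $s$, and a block $B_*$ of size $\rho$. For $1\le i\le D$, let $B_i'$ consist of $B_*$ and $s-\rho$ points of $B_i$. The code is spanned by the indicator vectors of $B_0,\dots,B_N,B_1',\dots,B_D'$.

Let $|W|\le D$. If $W$ avoids $B_*$, take $B_0$ together with $a$ of the blocks $B_1,\dots,B_N$, including all those that meet $W$. Otherwise $W$ meets at most $D-1$ of these blocks, so it avoids some $B_i$ with $1\le i\le D$. In this case take $B_0$, $B_i'$, and $a-1$ of the blocks other than $B_i$, including all those that meet $W$. In both cases the chosen sets are disjoint, cover $W$, and have total size $T$.

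The last claim follows from $s\ge T/(2D)$ and Lemma 1(b). ∎

**Lemma 5.** *Let $b\ge1$ be an integer with $b(N_1+N_2)\le K$. Suppose there are an $(N_1,\lfloor z/b\rfloor,D)$-code and an $(N_2,1,D)$-code over the same field, of dimensions $n_1$ and $n_2$. Then there is a $(K,z,D)$-code of dimension at most $n_1+n_2+1$.*

*Proof:* Repeat each coordinate of the first code $b$ times, and each coordinate of the second code $z-b\lfloor z/b\rfloor$ times. Take the direct sum of these two codes and a repetition code on the remaining coordinates. ∎

The main construction is the next lemma. For a single demand, the second moment method shows that a random code is likely to work, as it does for covering codes [14]. The resulting failure bound is too large for a union bound over all demands. We instead show that few coordinates can behave badly at once, and we deal with each such coordinate as soon as it appears.

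**Lemma 6.** *Let $p$ be a prime. Let $k,g,N$ be positive integers with $g\le p/8$ and $2kg\le N\le kp$. There is a code over $\mathbb F_p$ of dimension*
$$O\!\left(1+k\,\frac{\ln(p/g)}{\ln p}\right)$$
*that is an $(N,t,N-2kg)$-code for every $0\le t\le k$.*

*Proof:* Put $\beta=\ln(p/g)\ge\ln8$ and $\eta=e^{-2176k\beta}$. Let $d$ be the least integer such that
$$p^d\left(\frac g{32p}\right)^k2^{-16k}\ge\frac{16p^2}\eta. \tag{3}$$
Then $d=O(1+k\beta/\ln p)$. Choose independent uniform affine functions $f_x:\mathbb F_p^d\to\mathbb F_p$ for $x\in[N]$. The code is the span of the vectors $(f_x(\theta))_{x\in[N]}$, $\theta\in\mathbb F_p^d$. Its dimension is at most $d+1$.

Call $\mathcal T\subseteq\mathbb F_p^d$ *large* if $|\mathcal T|\ge4p/\eta$. Call $x$ *balanced* for $\mathcal T$ if the number of zeros of $f_x$ in $\mathcal T$ lies between $|\mathcal T|/(2p)$ and $2|\mathcal T|/p$. The values of $f_x$ are uniform and pairwise independent. By Chebyshev's inequality, $x$ is unbalanced for a fixed large set with probability at most $\eta$.

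A *state* is a triple $(F,P,R)$ of subsets of $[N]$ with $|F|=2kg$, $P\subseteq F$ and $P\cap R=\emptyset$. Divide $F$, in increasing order, into $2k$ *groups* of size $g$. The *set of the state* consists of all $\theta$ such that:

- $f_x(\theta)\ne0$ for every $x\in R$;
- in each group $G$ that meets $P$, exactly one $x\in G\cap P$ has $f_x(\theta)=0$.

Coordinates outside $P\cup R$ are called *fresh*. For a fixed state, the functions at fresh coordinates are independent of one another and of the set of the state.

*Choice of the functions.* With positive probability, the following all hold.

(A) No $f_x$ is identically zero.

(B) Every state with a large set has at most $p/8$ fresh coordinates that are unbalanced for that set.

(C) Every state with a large set and with $|P|,|R|\le2kg$ has at most $g/128$ such coordinates.

Property (A) fails with probability at most $kp^{-d}<1/8$. For (B), take a union bound over the state and over a set of $\lfloor p/8\rfloor+1$ fresh coordinates. The failure probability is at most $16^{kp}\eta^{p/8}<1/8$.

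For (C), use a set of $\lfloor g/128\rfloor+1$ fresh coordinates instead. All four sets in the union bound now have size at most $2kg$. Each can be chosen in at most $(ep/(2g))^{2kg}\le e^{4kg\beta}$ ways. The failure probability is therefore at most
$$e^{16kg\beta}\eta^{g/128}=e^{-kg\beta}\le1/8.$$

Fix functions that satisfy (A)–(C). Given $W$ with $|W|\le N-2kg$, choose $F$ disjoint from $W$, and start from $P=R=\emptyset$. We enlarge $P$ and $R$ in rounds. Writing $\mathcal T$ for the set of the current state, we maintain the invariant
$$\text{every fresh }f_x\text{ has at most }4|\mathcal T|/p\text{ zeros in }\mathcal T. \tag{4}$$
It holds initially by (A).

There will be $t$ rounds that each keep at least a fraction $g/(32p)$ of $\mathcal T$, followed by at most $16k$ rounds that each keep at least half. Within a round, we apply (B) and (C) only to sets of size at least $|\mathcal T|/(4p)$. By (3), all these sets are large.

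*Phase 1: creating $t$ zeros.* Each round adds $m\triangleq\lceil g/4\rceil$ points of one group to $P$, and at most $g/128$ points to $R$. At the start of a round, fewer than $k$ groups meet $P$, and at most $k/64$ groups have more than half of their points in $R$. So some group $G$ avoids $P$ and has at least $g/2$ fresh points.

We choose distinct fresh points $x_1,\dots,x_m\in G$ in turn. Let $\mathcal T_0^j$ and $\mathcal T_1^j$ be the subsets of $\mathcal T$ on which none, respectively exactly one, of $f_{x_1},\dots,f_{x_j}$ vanishes. The first is the set of the state obtained by adding $x_1,\dots,x_j$ to $R$. For $j\ge1$, the second is the set of the state obtained by adding them to $P$. Both states obey the size limits in (C).

Choose $x_{j+1}$ to be balanced for $\mathcal T_0^j$ and, if $j\ge1$, also for $\mathcal T_1^j$. This is possible, because at most $j+g/64<g/2$ candidates are excluded. We obtain
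$$|\mathcal T_0^{j+1}|\ge\Big(1-\frac2p\Big)|\mathcal T_0^j|,\qquad|\mathcal T_1^{j+1}|\ge\Big(1-\frac2p\Big)|\mathcal T_1^j|+\frac{|\mathcal T_0^j|}{2p}.$$
For $1\le j\le m\le p/8$, induction gives $|\mathcal T_0^j|\ge|\mathcal T|/2$ and
$$|\mathcal T_1^j|\ge j\Big(1-\frac2p\Big)^{j-1}\frac{|\mathcal T|}{2p}\ge\frac{j|\mathcal T|}{4p}.$$
In particular, $|\mathcal T_1^m|\ge g|\mathcal T|/(16p)$.

Add $x_1,\dots,x_m$ to $P$. Then add to $R$ all fresh coordinates that are unbalanced for $\mathcal T_1^m$. By (C), there are at most $g/128$ of them. By (4), they remove at most
$$\frac g{128}\cdot\frac{4|\mathcal T|}p\le\frac{|\mathcal T_1^m|}2$$
elements. The new set thus has at least $g|\mathcal T|/(32p)$ elements. Every coordinate that is still fresh was balanced for $\mathcal T_1^m$, and at least half of $\mathcal T_1^m$ remains. So (4) is restored.

*Phase 2: excluding all other zeros.* In each round, move $\lfloor p/8\rfloor$ fresh coordinates to $R$, or all of them if fewer remain. Include every fresh coordinate that is unbalanced for $\mathcal T$, which (B) allows. By (4), at least half of $\mathcal T$ remains. The coordinates that are still fresh were balanced, so (4) is restored. Since $\lfloor p/8\rfloor\ge p/16$, no fresh coordinate is left after $16k$ rounds.

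Any $\theta$ in the final set gives a codeword with exactly $t$ zeros. All of them lie in $F$, and hence outside $W$. ∎

*Proof of Theorem 2:* By Lemma 3, it suffices to find a $(K,z,D)$-code of dimension $O(1+\Gamma)$ over a prime field. If $z=0$, use the repetition code. If $\varepsilon>1/12$, use Lemma 4. Now let $0<\varepsilon\le1/12$ and $\bar D\triangleq K-D$. The primes below exist by Bertrand's postulate.

*Case (i): $D>K/6$ and $\bar D<2z$.* Here $\Gamma\ge z(1-\ln2/\ln12)\ge z/2$, so a Reed–Solomon code suffices.

*Case (ii): $D>K/6$ and $\bar D\ge2z$.* Apply Lemma 6 with $N=K$, $k=t=z$, a prime $p\in[K/z,\,2K/z]$, and
$$g=\min\{\lfloor\bar D/(2z)\rfloor,\lfloor p/8\rfloor\}.$$
Then $N-2kg\ge D$ and $p/g\le16K/\bar D$. Since $K/\bar D>6/5$, we have $\ln(p/g)=O(\ln(K/\bar D))$. The dimension is therefore $O(1+\Gamma)$.

*Case (iii): $D\le K/6$.* Let $b=\lfloor K/(6D)\rfloor\ge K/(12D)$ and $k=\lceil12\varepsilon D\rceil$. Then $1\le k\le D$ and $\lfloor z/b\rfloor\le k$. Apply Lemma 6 with $N=3D$, $g=\lfloor D/k\rfloor$, and a prime $p\in[8D/k,\,16D/k]$. Here $N-2kg\ge D$ and $p/g\le32$, so the dimension is $O(1+k/\ln p)$.

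If $k=1$, this is $O(1)$. Otherwise $k\le24\varepsilon D$ and $p\ge1/(3\varepsilon)\ge\varepsilon^{-1/2}$, so $k/\ln p\le48\Gamma$ by Lemma 1(b). The code is both a $(3D,\lfloor z/b\rfloor,D)$-code and a $(3D,1,D)$-code. Since $6Db\le K$, Lemma 5 completes the proof. ∎

## V. Proofs of Theorems 3 and 4

### A. Exact Asymptotics

To obtain the exact constant, we divide the coordinates into segments and give up the few segments on which the random code behaves badly. An extension field lets us make a codeword nonzero throughout those segments.

**Lemma 7.** *Let $z\ge1$, $\bar D=K-D$, and $0<y\le3/4$ with $y(\bar D-2K^{3/4})\ge z$. Let $p\le2K$ be a prime, and put*
$$\Phi\triangleq\bar Dy\ln(yp)+\bar D(1-y)\ln(1-y)+(K-\bar Dy)\ln\frac p{p-1}.$$
*Over every proper finite extension of $\mathbb F_p$, there is a $(K,z,D)$-code of dimension at most $\Phi/\ln p+O(K^{3/4})$.*

*Proof:* Let $\kappa=y\ln(yp)+(1-y)\ln\frac{1-y}{1-1/p}$, so that $\Phi=\bar D\kappa+D\ln\frac p{p-1}$. Split $[K]$ into $m=\lceil\sqrt K\rceil$ segments, each of length at most $m$. Let $d$ be the least integer with
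$$p^{d-m}e^{-\Phi}(24K^4)^{-m}\ge4e^{2K^{3/4}}. \tag{5}$$
Then $d\le\Phi/\ln p+O(K^{3/4})$. Choose independent uniform affine functions $f_x:\mathbb F_p^d\to\mathbb F_p$ for $x\in[K]$. The code is spanned, over the extension field, by the vectors $(f_x(\theta))_x$ and the indicator vectors of the segments. Its dimension is at most $d+1+m$.

Fix a $D$-set $W$. Suppose segment $i$ has $D_i$ points in $W$ and $\bar D_i$ points outside $W$. For a fixed $\theta$ and $0\le t\le\bar D_i$, the probability of exactly $t$ zeros in the segment, all outside $W$, is
$$\alpha_i(t)=\binom{\bar D_i}tp^{-t}(1-1/p)^{\bar D_i+D_i-t}\ge p^{-m}.$$

Let $t_i=\lceil y\bar D_i\rceil$. We claim that
$$\alpha_i(t_i)\ge\frac{e^{-\bar D_i\kappa}(1-1/p)^{D_i}}{12K^4}. \tag{6}$$
This is clear if $\bar D_i=0$. Otherwise, $t_i$ equals the mode $\lfloor(\bar D_i+1)y\rfloor$ of $\mathrm{Bin}(\bar D_i,y)$ or exceeds it by one. Since $y\ge1/K$, this distribution gives $t_i$ probability at least $y/(\bar D_i(\bar D_i+1))\ge1/(2K^3)$. Changing the parameter from $y$ to $1/p$ multiplies that probability by
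$$e^{-\bar D_i\kappa}\Big(\frac{1-y}{y(p-1)}\Big)^{t_i-y\bar D_i}\ge\frac{e^{-\bar D_i\kappa}}{6K}.$$
This proves (6). It follows that $\prod_i\alpha_i(t_i)\ge e^{-\Phi}(12K^4)^{-m}$.

Process the segments in order, starting with $\mathcal T=\mathbb F_p^d$ and $r=z$. At segment $i$, let $t=\min\{t_i,r\}$, and skip the segment if $t=0$. Otherwise let $\mathcal T'$ be the set of $\theta\in\mathcal T$ with exactly $t$ zeros in the segment, all outside $W$. If $|\mathcal T'|\ge\alpha_i(t)|\mathcal T|/2$, *accept* the segment and replace $(\mathcal T,r)$ by $(\mathcal T',r-t)$. If not, the segment *fails* and nothing changes.

While $r>0$, every segment accepted so far had $t=t_i$. Hence every test has
$$\alpha_i(t)|\mathcal T|\ge p^{d-m}\,2^{-m}\prod_j\alpha_j(t_j)\ge4e^{2K^{3/4}},$$
by (5). Condition on the earlier segments. By pairwise independence and Chebyshev's inequality, the current segment fails with probability at most $e^{-2K^{3/4}}$.

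The probability that at least $K^{1/4}$ segments fail for some $W$ is therefore at most $2^K2^me^{-2K}<1$. Fix functions for which this does not happen.

For each $W$, the failed segments contain at most $2K^{3/4}$ points. The numbers $t_i$ of the other segments sum to at least $y(\bar D-2K^{3/4})\ge z$, so the process ends with $r=0$. Take any $\theta$ in the final set, and any element $\omega$ of the extension field outside $\mathbb F_p$. Add $\omega$ to $f_x(\theta)$ on every segment that was not accepted. The result is a codeword with exactly $z$ zeros, all outside $W$. ∎

*Proof of Theorem 3:* (i) Lemma 1(a) gives $\Gamma\sim KD/T$ and
$$\Lambda\ge\frac DT\Big(z-T\ln\frac KT\Big)\sim\frac{KD}T.$$
The hypotheses give $\lfloor T/D\rfloor\sim T/D$ and $D+1=o(KD/T)$. So Lemma 4 matches Theorem 1 asymptotically.

(ii) Theorem 1 and Lemma 1(c) give $1/C_{\rm SI}\ge(1-o(1))\Gamma$. For achievability, first assume that $D/K$ is bounded away from zero. In this case we need only $\varepsilon\to0$ and $\varepsilon\ge D^{-1/5}/2$. Then $\bar D\ge z\ge K^{4/5}/2$, and $K^{3/4}=o(\Gamma)$ by Lemma 1(b).

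If $\bar D\le2z$, then $\Gamma\ge(1-o(1))z$, and a Reed–Solomon code suffices. Otherwise apply Lemma 7 with $y=z/(\bar D-2K^{3/4})\le\frac12+o(1)$. By the prime number theorem, we may take $p\sim1/\varepsilon$. We have
$$\bar Dy\sim z,\qquad yp\sim K/\bar D,\qquad K\ln\frac p{p-1}\sim z.$$
Using $\ln(1-y)\le-y$, we obtain
$$\Phi\le(1+o(1))\,z\ln(K/\bar D)+zy+o(z).$$
Here $\ln(K/\bar D)$ is bounded away from zero. Moreover, $y=o(\ln(K/\bar D))$. Indeed, $y=O(\sqrt\varepsilon)$ when $K/\bar D\le\varepsilon^{-1/2}$, and otherwise $\ln(K/\bar D)\ge\frac12\ln(1/\varepsilon)$. The dimension is thus at most $(1+o(1))\Gamma$. In both constructions, the field may be taken to have more than $K$ elements.

For the general case, fix a small $\gamma>0$. The terms of the sequence with $D/K\ge\gamma^2$ are covered above. For the others, put
$$b=\lfloor\gamma K/D\rfloor,\qquad N=\lfloor K/b\rfloor-D-1,\qquad z'=\lfloor z/b\rfloor.$$
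Since $\varepsilon D\to\infty$, eventually $N=(1+O(\gamma))D/\gamma$ and $z'=(1+O(\gamma))\varepsilon N$. The previous case then gives an $(N,z',D)$-code of dimension at most
$$(1+o(1))\,z'\,\frac{\ln\frac N{N-D}}{\ln(N/z')}=(1+O(\gamma))\frac{\varepsilon D}{\ln(1/\varepsilon)}\le(1+O(\gamma))\Gamma.$$
Combine it, by Lemma 5, with a two-dimensional Reed–Solomon $(D+1,1,D)$-code. This adds at most $3=o(\Gamma)$ to the dimension. Letting $\gamma\to0$ completes the proof. ∎

### B. Large Fields

The codes in Lemmas 6 and 7 use a characteristic of order $1/\varepsilon$. To remove this restriction, we take the coordinates to be the edges of a graph.

We use Shearer's theorem [15]. It states that a triangle-free graph with $n$ vertices and average degree at most $a>1$ has an independent set of size at least $n(a\ln a-a+1)/(a-1)^2$.

**Lemma 8.** *Let $\Delta$ be sufficiently large, and let $q\ge n\ge\Delta^4$. There is a code over $\mathbb F_q$ of length $N\le n\Delta$ and dimension at most $n$ that is an $(N,t,D)$-code for all $t\le\frac n4\ln\Delta$ and $D\le n\Delta/1000$.*

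*Proof:* Let $\sigma=\lceil40n\ln\Delta/\Delta\rceil$. Take a random graph on $n$ vertices with edge probability $\Delta/n$. A fixed set of $\sigma$ vertices spans at least $19\sigma\ln\Delta$ edges in expectation. By the Chernoff bound, it spans fewer than $2\sigma\ln\Delta$ with probability at most $\Delta^{-7\sigma}$. There are at most $\Delta^\sigma$ such sets.

By Markov's inequality, the graph has more than $n\Delta$ edges with probability at most $1/2$. It has more than $\Delta^3$ triangles with probability at most $1/6$. Fix a graph for which none of these events occurs, and delete one edge from each triangle. Since $\Delta^3\le\sigma$, we obtain a triangle-free graph in which every $\sigma$-set spans at least $\sigma\ln\Delta$ edges.

Orient the edges arbitrarily. The code consists of the vectors $(a_i-a_j)_{ij}$, indexed by the edges, for $a\in\mathbb F_q^n$.

Let $W$ be a set of at most $n\Delta/1000$ edges. Call a $\sigma$-set *free* if it spans no edge of $W$. On any set of at least $n/2$ vertices, the graph $W$ has average degree at most $\Delta/250$. By Shearer's theorem, it has an independent set there of size at least $(125-o(1))\,n\ln\Delta/\Delta\ge\sigma$. So every set of at least $n/2$ vertices contains a free set.

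We build disjoint vertex classes that contain exactly $t$ edges in total. Take disjoint free sets one after another, open a new class for each, and insert its vertices one at a time. Stop just before the number of edges inside the classes would exceed $t$. Each complete class contains at least $\sigma\ln\Delta$ edges, so at most $n/4+\sigma$ vertices are used. Each vertex adds fewer than $\sigma$ edges, so the count falls short of $t$ by less than $\sigma$.

Make up the shortfall with two-vertex classes, each formed by an edge inside a free set of unused vertices. At most $n/4+3\sigma\le n/2$ vertices are ever used, so the required free sets exist throughout.

Make each remaining vertex a class of its own, and assign distinct field elements to distinct classes. The resulting codeword vanishes on exactly $t$ edges, none of which is in $W$. ∎

*Proof of Theorem 4:* The converse is Theorem 1. Let $\varepsilon_0$ be a sufficiently small absolute constant. If $\varepsilon>\varepsilon_0$, use Lemma 4. Otherwise put
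$$\Delta=\frac{\ln(1/\varepsilon)}{20\varepsilon},\qquad n=\Big\lceil\frac{1000D}\Delta\Big\rceil,\qquad b=\Big\lfloor\frac K{2002D}\Big\rfloor.$$
Then $\Delta\ge1/\varepsilon$ and $\Delta^5\le\varepsilon^{-6}\le D$. Hence $\Delta^4\le n\le2000D/\Delta\le D<q$. Also,
$$\lfloor z/b\rfloor\le4004\,\varepsilon D\le\tfrac n4\ln\Delta.$$
Lemma 8 gives an $(N,\lfloor z/b\rfloor,D)$-code with $N\le2000D$. Combine it, by Lemma 5, with a Reed–Solomon $(D+1,1,D)$-code. The dimension is at most $n+3=O(1+\varepsilon D/\ln(1/\varepsilon))$, which is $O(1+\Gamma)$ by Lemma 1(b). Lemma 3 completes the proof. ∎

## VI. Examples

**Example 1.** Let $K=7$, $M=1$ and $D=2$, so that (1) equals $5$. In the binary $[7,4,3]$ Hamming code, every pair of coordinates lies in the support of a word of weight $3$. This is therefore a $(7,4,2)$-code of dimension $4$. On the other hand, $\Lambda\approx2.24$, so Theorem 1 requires a cost of at least $4$. Hence $C_{\rm SI}=C_{\rm CSI}=1/4$.

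**Example 2.** PC-IA can be suboptimal even when $M=D$ and $K$ is only slightly below $2(M+D)$. Fix $1\le x<2$, take $M=D$ and $z=\lfloor xD\rfloor$, and let $D\to\infty$. The cost (1) is $(x/2+o(1))D$.

Apply Lemma 7 over $\mathbb F_9$, with $p=3$ and $y=z/(\bar D-2K^{3/4})\to x/(1+x)$. This gives a cost of at most $(x/2+G(x)/\ln3+o(1))D$, where
$$G(x)=\frac x2\ln3+2\ln\frac32+x\ln x-(1+x)\ln(1+x).$$
The function $G$ is convex, with $G(1)=\ln(9\sqrt3/16)<0$ and $G(2)=0$. So $G<0$ on $[1,2)$. Thus (1) is beaten by a constant factor for every limiting ratio $K/(M+D)\in[3/2,2)$. For $K=3D$, the cost falls from about $0.5D$ to about $0.476D$.

We do not know whether PC-IA is asymptotically optimal for $M=D\to\infty$ at every fixed ratio $K/(M+D)\ge2$.
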